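# OPTIMAL SUPPORTS FOR HL-GAUSSIAN: THE EXACT EXPONENT OF THE PROJECTION ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

HL-Gaussian trains a value function by converting each Bellman target into a histogram of a truncated Gaussian. The mean of the histogram misses the target by a projection error that depends on the support. Existing analyses bound this error for bins of equal width and leave open how small it can be made. We determine the smallest worst-case error over all placements of $m$ bins and their atoms. For targets in $[-R,R]$ and bandwidth $\sigma$, it equals $\sigma e^{-\Lambda}$ up to a factor polynomial in $m$, $R/\sigma$ and $\sigma/R$, where

$$\Lambda=\max_{\tau>0}\left\{2m\tau-\frac{(R/\sigma)^2}{4\sum_{k=1,3,5,\dots}\sinh^{-2}(k\tau)}\right\}.$$

Both bounds hold for every $m\ge2$, $R$ and $\sigma$, with truncation included. When $R/\sigma$ is proportional to $\sqrt m$, equal-width bins lose a factor exponential in $m$, however the length of their interval is tuned. We also give an explicit support on which the error at every fixed nonzero target decreases as the support and bandwidth are dilated.

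## 1 Introduction

Value functions in deep reinforcement learning (RL) are increasingly trained with a cross-entropy (CE) loss. A leading method is HL-Gaussian (Imani & White, 2018; Farebrother et al., 2024), which smooths a Bellman target with a Gaussian, truncates it to an interval and integrates it over bins. Since the value is read off as the mean of the histogram, any bias in that mean enters every Bellman update.

The Adaptive HL-Gaussian paper, cited below as AHL, studies this *projection error*. For bins of equal width, its Theorems 3.1 and 3.2 split the error into truncation and discretization terms. The estimate of the latter contains an unquantified constant remainder. AHL concludes that the interval should be neither too narrow nor too wide, and learns it by minimizing the error. This leaves two questions: what is the least error that $m$ bins can achieve, and does tuning the interval achieve it?

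We answer both. First, we write the error of an arbitrary support as the Gaussian transform of a signed measure. Next, we solve an extremal problem for such transforms, which yields a support and a matching lower bound against all supports. Finally, we compare this optimum with equal-width bins. The comparison shows that the improvement is beyond the reach of any sharper analysis of equal-width bins.

## 2 Preliminaries

**Supports.** Fix $m\ge2$, a bandwidth $\sigma>0$ and a target range $[-R,R]$ with $R>0$. A *support* consists of:

- an interval $[v_{\min},v_{\max}]=[v_c-\xi,v_c+\xi]$ with $|v_c|\le R$ and $0<\xi\le\infty$;
- edges $v_{\min}=t_0<t_1<\dots<t_m=v_{\max}$;
- real atoms $z_j\in[t_{j-1},t_j]$.

The supports of AHL, including the shifted variant, have equal widths $w=2\xi/m$ and atoms at the midpoints. When $\xi=\infty$, the outer bins absorb the tails.

**Projection error.** Let $\phi$ be the standard normal density and $\phi_\sigma(t)=\phi(t/\sigma)/\sigma$. HL-Gaussian maps a target $\mu$ to

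$$p_j(\mu)=\frac1{Z(\mu)}\int_{t_{j-1}}^{t_j}\phi_\sigma(t-\mu)\,dt,\qquad Z(\mu)=\int_{v_{\min}}^{v_{\max}}\phi_\sigma(t-\mu)\,dt .$$

Define

$$M(\mu)=\sum_j p_j(\mu)z_j,\qquad \mathcal E(\mu)=M(\mu)-\mu,\qquad \|\mathcal E\|_R=\max_{|\mu|\le R}|\mathcal E(\mu)|.$$

Throughout, $\rho=R/\sigma$ and $K=m+\rho+1/\rho$. The letter $C$ denotes absolute constants.

## 3 Method

### 3.1 Projection Error of a General Support

Let $q(t)=z_j$ on the $j$-th bin.

**Proposition 3.1.** *For every support, $Z\mathcal E=\phi_\sigma*\nu$, where*

$$\nu=(q(t)-t)\,\mathbf 1_{[v_{\min},v_{\max}]}(t)\,dt+\sigma^2(\delta_{v_{\min}}-\delta_{v_{\max}}).\tag{1}$$

*The point masses are omitted when $\xi=\infty$.*

The density in (1) accounts for discretization and the point masses for truncation. Their transforms can cancel, so estimating them separately does not give the optimal error.

### 3.2 Relationship between Optimal Error and Number of Bins

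Put

$$S(\tau)=\sum_{k=1,3,5,\dots}\frac1{\sinh^2(k\tau)},\qquad \Lambda_N=\max_{\tau>0}\Big\{N\tau-\frac{\rho^2}{4S(\tau)}\Big\},\qquad \Lambda=\Lambda_{2m}.\tag{2}$$

**Theorem 3.1.** *There is an absolute constant $C$ such that the following hold for all $m\ge2$ and $R,\sigma>0$.*

*(i) Some support with $v_c=0$ and $\xi=R+\sigma(1+\sqrt{2\Lambda})$ satisfies*
$$\|\mathcal E\|_R\le K^{C}\sigma e^{-\Lambda}.$$

*(ii) Every support satisfies*
$$\|\mathcal E\|_R\ge K^{-C}\sigma e^{-\Lambda}.$$

**Remark 1.** The edges in (i) are the nodes of a generalized Gauss–Lobatto rule. The proof of (ii) only needs the atoms to lie in $[v_{\min},v_{\max}]$. It also covers centres outside $[-R,R]$ if $K$ is replaced by $K+|v_c|/\sigma$.

For comparison, let $E_{\rm eq}$ be the infimum of $\|\mathcal E\|_R$ over equal-width midpoint supports on $[-\xi,\xi]$, with $\xi$ free. Set $\kappa=\rho^2/m$ and

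$$\lambda(\kappa)=\max_{\tau>0}\Big\{2\tau-\frac{\kappa}{4S(\tau)}\Big\},\qquad \lambda_{\rm eq}(\kappa)=\frac18\big(\sqrt{\kappa+4\pi}-\sqrt\kappa\big)^2 .$$

Thus $\Lambda=m\lambda(\kappa)$.

**Theorem 3.2.** *(i) If $\rho\ge6$, then $|\log(\sigma/E_{\rm eq})-m\lambda_{\rm eq}(\kappa)|\le C\log K$.*

*(ii) For every $\kappa>0$, $\lambda(\kappa)>\lambda_{\rm eq}(\kappa)$.*

*(iii) As $\kappa\to0$, $\lambda(\kappa)=\log\frac{16}{e\kappa}+O(\kappa)$, whereas $\lambda_{\rm eq}<\pi/2$ always. As $\kappa\to\infty$, both rates are asymptotic to $\pi^2/(2\kappa)$.*

> **Key Finding:** Tuning the interval of an equal-width grid attains the optimal exponent only in the limit $(R/\sigma)^2\gg m$. For fixed $R/\sigma\ge6$, it gives error $\sigma e^{-(\pi/2+o(1))m}$, while the best support gives $\sigma e^{-(1+o(1))m\log m}$.

### 3.3 Gauss–Hermite Support

For fixed $\rho$, the leading term $m\log m$ is attained in closed form. Let $x_1<\dots<x_{m-1}$ and $\alpha_1,\dots,\alpha_{m-1}$ be the nodes and weights of the Gauss quadrature rule for $\phi$. Set

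$$\xi=\infty,\qquad t_j=\sigma x_j,\qquad z_{j+1}-z_j=\frac{\sigma\alpha_j}{\phi(x_j)},\qquad z_1=-z_m .\tag{3}$$

**Theorem 3.3.** *Each atom in (3) lies inside its bin. For all real $\mu$,*

$$0<M'(\mu)\le1,\qquad |\mathcal E(\mu)|\le\frac{|\mu|}{(2m-1)(m-1)!}\Big(\frac{\mu^2}{2\sigma^2}\Big)^{m-1}.$$

*For fixed $\mu\ne0$, $|\mathcal E(\mu)|$ is strictly decreasing in $\sigma$.*

AHL dilates the bins and the bandwidth together, and finds that the peak error grows linearly. On the support (3), the same dilation lowers the error at every fixed nonzero target.

**Remark 2.** In a finite MDP, exact CE minimization gives the update $Q\mapsto\mathbb E[M(r+\gamma\max_{a'}Q(s',a'))]$. For (3), this is a $\gamma$-contraction in the sup norm, because $M$ is 1-Lipschitz. If $|r|\le(1-\gamma)R$, the update moves $Q^*$ by at most $\|\mathcal E\|_R$. Its fixed point is therefore within $\|\mathcal E\|_R/(1-\gamma)$ of $Q^*$.

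## 4 Evaluation of the Exponents

The table gives rounded values of the two rates.

| $\kappa=R^2/(m\sigma^2)$ | 0.1 | 0.5 | 2 | 10 | 50 |
|---|---|---|---|---|---|
| Best support, $\lambda$ | 4.09 | 2.53 | 1.32 | 0.414 | 0.095 |
| Best equal-width support, $\lambda_{\rm eq}$ | 1.31 | 1.06 | 0.72 | 0.315 | 0.088 |

These values compare exponents only. We have not optimized $C$, so they do not certify a numerical gain at a particular $m$.

## 5 Conclusion and Future Work

We have determined the optimal projection error of HL-Gaussian up to polynomial factors, uniformly in the number of bins and the bandwidth. The exact prefactor remains open. We have run no RL experiments, and it remains to be seen how unequal bins affect the error of fitting the histogram with a network.

# A Related Work

**Bias of HL-Gaussian.** Imani et al. (2026) bound the bias by $w/2$ on an unbounded equal-width grid and study padding by simulation. AHL treats truncation analytically, and Chang et al. (2026) learn the endpoints under a coverage constraint. On an unbounded equal-width grid, the bias is given by a classical Fourier series of Fisher; see Plaue & Gutzeit (2026) for its history and recent bounds. Theorem 3.2(i) builds on that series and serves only as a benchmark. Other encodings, such as two-hot, preserve the mean exactly (see Farebrother et al., 2024). Our lower bound concerns the HL-Gaussian encoding.

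**Approximation by Gaussians.** The closest result we know is that of Ma et al. (2024). They approximate Gaussian mixtures with mixing law on $[-\rho,\rho]$ by $m$ components, and find an error exponent of order $m\log(1+m/\rho^2)$, up to constant factors. Our exponent, for a different problem, has the same order and is determined up to an additive $O(\log K)$. Wu & Verdú (2010) used Gauss quadrature to build finite Gaussian mixtures, and (3) adapts their idea. Karvonen & Särkkä (2019) and Karvonen & Suzuki (2022) study Gaussian kernels in the flat limit and at a fixed scale.

**Methods.** Zero counting and generalized quadrature come from total positivity and the theory of widths (Karlin, 1968; Pinkus, 1985). Obtaining an exact rate from an equilibrium problem follows the tradition of Gonchar & Rakhmanov (1987). Weighted $L^2$ methods were used for lower bounds on widths by Bandtlow & Nivoche (2019). The ingredients specific to our problem are the explicit potential of Lemma B.5 and the treatment of truncation in the lower bound.

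# B Proofs

By scaling, we take $\sigma=1$. Write $[a,b]=[v_{\min},v_{\max}]$, $I=[-\rho,\rho]$ and $F=\phi*\nu$. The complex variable is $\zeta=x+iy$. The notation $A\preceq B$ means $A\le K^CB$. Since $K\ge4$, it absorbs absolute constants.

## B.1 Proof of Proposition 3.1

We have

$$Z(\mu)\mathcal E(\mu)=\int_a^b(q(t)-t)\phi(t-\mu)\,dt+\int_a^b(t-\mu)\phi(t-\mu)\,dt.$$

The last integral equals $\phi(a-\mu)-\phi(b-\mu)$. $\square$

## B.2 Proof of Theorem 3.1

We use three classical results.

**Lemma B.1** (Rule of signs; Karlin, 1968). *Let $\nu\ne0$ be a real measure of polynomial growth. Suppose $\mathbb R$ splits into $n+1$ intervals, on each of which $\nu$ has one sign. Then $\phi*\nu$ has at most $n$ real zeros, counted with multiplicity.*

**Lemma B.2** (Markov–Krein; Karlin & Studden, 1966, Ch. II). *Let $e_0,\dots,e_{2m-1}$ be continuous on $[-B,B]$, and suppose every nontrivial linear combination has at most $2m-1$ zeros. Then there are nodes $-B=t_0<\dots<t_m=B$ and weights $\Delta_j>0$ such that $\sum_{j=0}^m\Delta_je_l(t_j)=\int_{-B}^Be_l$ for all $l$.*

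**Lemma B.3** (Ohsawa & Takegoshi, 1987, for a point in $\mathbb C$). *Let $h$ be subharmonic on $\mathbb C$ with $h(\zeta_0)>-\infty$. There is an entire $G$ with $G(\zeta_0)=1$ and*

$$\int_{\mathbb C}\frac{|G|^2e^{-2h}}{(1+|\zeta-\zeta_0|^2)^2}\,dx\,dy\le Ce^{-2h(\zeta_0)} .$$

In the next three lemmas, $N$ is an integer with $2m-1\le N\le2m+5$. Sums over $k$ in this subsection run over odd positive integers.

**Lemma B.4.** *The maximum in (2) is attained, and any maximizer satisfies $1/\tau\preceq1$ and $e^\tau\preceq1$. Moreover, $0<\Lambda_N\preceq1$ and $|\Lambda_N-\Lambda|\le C\log K$.*

*Proof.* Since $\sinh k\tau\ge k\sinh\tau$,

$$\frac2{\pi^2}\sinh^2\tau\le\frac1{4S(\tau)}\le\frac14\sinh^2\tau .$$

The objective in (2) therefore tends to $0$ as $\tau\to0$ and to $-\infty$ as $\tau\to\infty$. At $\tau_0=\min(1,N/\rho^2)$ it is at least $N\tau_0/2$. So a maximizer exists and satisfies $\tau\ge\tau_0/2$. Positivity of the maximum gives $\sinh\tau\le5N/\rho^2$. Finally, $\Lambda_N\le N\tau$, and $0\le\Lambda_N-\Lambda_{N'}\le(N-N')\tau$ for $N'\le N$. $\square$

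**Lemma B.5.** *There are a bounded domain $\Omega\supset I$, a continuous subharmonic function $u$ on $\mathbb C$, and a positive measure $\omega$ of mass $N$ on $I$ such that:*

*(a) $u\le y^2/2$ everywhere, $u=y^2/2$ outside $\Omega$, and $u=-\Lambda_N$ on $I$;*

*(b) $u-U$ is harmonic in $\Omega$, where $U(\zeta)=\int\log|\zeta-t|\,d\omega(t)$;*

*(c) $\omega(J)\preceq|J|^{1/2}$ for every interval $J$.*

*Proof.* Let $\tau$ be a maximizer in (2), and put $c=\rho/S(\tau)\preceq1$. Define

$$\chi(t,s)=\operatorname{Im}\frac1{\sinh(t-is)}=\frac{\cosh t\,\sin s}{\cosh^2t-\cos^2s}.$$

For $0<s<\pi$, this is positive, and $\partial_t\chi<0$ when $t>0$. Also $\chi(t,s)=2\sum_ke^{-kt}\sin ks$ for $t>0$.

**The domain.** For $\theta=r+is$ with $|r|<2\tau$, let

$$f(\theta)=c\sum_k\frac{\cosh k\theta}{\sinh^2k\tau},\qquad f(\tau+is)=X(s)+iY(s).$$

Expanding $1/\sinh k\tau$ as a geometric series gives

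$$Y(s)=c\sum_k\frac{\sin ks}{\sinh k\tau}=c\sum_k\chi(k\tau,s),$$

$$X'(s)=c\,\partial_\tau\sum_k\frac{\sin ks}{\sinh k\tau}=c\sum_kk\,(\partial_t\chi)(k\tau,s).$$

Thus $Y>0$ and $X'<0$ on $(0,\pi)$. Moreover $X$ is even, $Y$ is odd, and $Y'\ne0$ at $0$ and $\pi$. Hence $X+iY$ traces a regular analytic Jordan curve. Let $\Omega$ be its interior.

Since $f$ is even and $2\pi i$-periodic, $f=\tilde f\circ\cosh$ with $\tilde f$ holomorphic near the filled ellipse $\cosh\{|r|\le\tau\}$. The map $\tilde f$ is injective on the boundary. By the argument principle, it maps the interior conformally onto $\Omega$.

The map $\tilde f$ is real on the real axis and $\tilde f(\pm1)=\pm\rho$, so it maps $[-1,1]$ onto $I$ with positive derivative. Consequently $f$ maps the cylinder $0<r<\tau$, with $s$ taken modulo $2\pi$, conformally onto $\Omega\setminus I$. It maps the rectangle $\mathcal R=\{0<r<\tau,\ 0<s<\pi\}$ onto $\Omega\cap\{y>0\}$.

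**The function.** Let

$$v(\theta)=\frac c2\sum_{j\in\mathbb Z}\frac1{\sinh(\theta+2j\tau)}=c\sum_k\frac{\sinh k(\tau-\theta)}{\sinh k\tau}.$$

The second expression holds for $0<r<2\tau$, again by geometric expansion, and shows that $v(\tau+is)=-iY(s)$. The first shows that $v$ is imaginary on $r=0$ and that $\operatorname{Im}v<0$ for $0<s<\pi$.

The simple poles of $v$ at $i\pi\mathbb Z$ are cancelled by zeros of $f'$. So $vf'$ is holomorphic for $|r|<2\tau$. It is real and nonnegative on $r=0$, because $f'(is)=i\sin s\,\tilde f'(\cos s)$. Multiplying the two Fourier series gives

$$\frac1{2\pi}\int_0^{2\pi}(vf')(r+is)\,ds=\frac{c^2}2\sum_k\frac{k\cosh k\tau}{\sinh^3k\tau}=-\frac{\rho^2S'(\tau)}{4S(\tau)^2}=N.\tag{4}$$

The last equality is the stationarity condition in (2).

Put $V(\theta)=\operatorname{Re}\int_\tau^\theta vf'$, which is $2\pi i$-periodic by (4). On $r=\tau$ we have $\partial_sV=YY'$, so $V=Y^2/2$. Its mean there is $c^2S/4=\rho^2/(4S)$. By (4), the mean of $V$ over $s$ has slope $N$ in $r$. On $r=0$, $V$ is constant because $vf'$ is real. That constant is therefore $\rho^2/(4S)-N\tau=-\Lambda_N$.

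Define $u$ on $\overline\Omega$ by $u(f(\theta))=V(\theta)$ for $0\le r\le\tau$, and let $u=y^2/2$ elsewhere. Then $u$ is continuous and even in $y$, and $u_x-iu_y=v\circ f^{-1}$ in $\Omega\setminus I$.

**Subharmonicity and (b).** On $\partial\Omega$ the gradient equals $(0,y)$ from both sides, so $\Delta u=\mathbf 1_{\mathbb C\setminus\Omega}$ off $I$. Across $I$ at $x=f(is)$, $0<s<\pi$, the derivative $u_y$ jumps by $2|v(is)|$. The endpoints of $I$ are removable and carry no mass, since $u$ is continuous and finite. Thus $u$ is subharmonic, and $\Delta u=2\pi\omega$ in $\Omega$, where

$$d\omega=\pi^{-1}|v(is)|\,dx.$$

This measure has mass $N$ by (4), and (b) follows.

**The inequality in (a).** In the coordinates of $\mathcal R$, we have $\partial_y(y^2/2-u)=\operatorname{Im}(f+v)$. This harmonic function vanishes on $r=\tau$. It is less than $\operatorname{Im}f$, which vanishes on the other three sides. By the maximum principle it is nonpositive. Moving vertically upward to $\partial\Omega$, where $y^2/2-u=0$, shows that $u\le y^2/2$ in the upper half of $\Omega$. Symmetry gives the rest.

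**Property (c).** Using $\cosh t/\sinh^2t\le2/t^2$ and Lemma B.4,

$$|v(is)|=\frac c2\sum_{j\in\mathbb Z}\chi(2j\tau,s)\preceq\frac1{\sin s}.$$

For $0<s\le\pi/2$,

$$\rho-f(is)\le\frac{cs^2}2\sum_k\frac{k^2}{\sinh^2k\tau}\preceq\sin^2s .$$

By symmetry, the density of $\omega$ is $\preceq(\rho-|x|)^{-1/2}$, which gives (c). $\square$

**Lemma B.6.** *There are $\eta\in(0,1]$ with $1/\eta\preceq1$ and points $\mu_1<\dots<\mu_N$ in $I$, at least $2\eta$ apart, such that*

$$e^{U(\zeta)}\preceq\prod_{j=1}^N\max(|\zeta-\mu_j|,\eta)\preceq e^{U(\zeta)}\qquad(\zeta\in\mathbb C).\tag{5}$$

*Proof.* By (c), choose $\eta$ so that $\omega(J)\le(|J|/2\eta)^{1/2}$ for all intervals $J$. Define $\mu_j$ by $\omega([-\rho,\mu_j])=j-\frac12$. The separation follows.

The function $\ell(t)=\log\max(|\zeta-t|,\eta)$ has total variation at most $2\log(1+2\rho/\eta)$ on $I$. The measures $\omega$ and $\sum_j\delta_{\mu_j}$ have equal mass, and their distribution functions differ by at most $\frac12$. Integration by parts gives

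$$\Big|\sum_j\ell(\mu_j)-\int\ell\,d\omega\Big|\le\log(1+2\rho/\eta).$$

Finally,

$$0\le\int\ell\,d\omega-U(\zeta)=\int_0^\eta\omega\{t:|t-\zeta|<r\}\,\frac{dr}r\le2.\qquad\square$$

*Proof of Theorem 3.1(i).* Take $N=2m-1$ and $B=\rho+1+\sqrt{2\Lambda}\preceq1$. Let $e_0=1$ and $e_l(t)=\int_t^B\phi(s-\mu_l)\,ds$ for $1\le l\le N$. The derivative of a nonconstant combination has at most $N-1$ zeros by Lemma B.1. By Rolle's theorem, Lemma B.2 applies.

Use its nodes as edges, and set $z_j=-B+\Delta_0+\dots+\Delta_{j-1}$. Then

$$\int_{-B}^B(q(t)+B)\phi(t-\mu_l)\,dt=\sum_j\Delta_je_l(t_j)=\int_{-B}^Be_l=\int_{-B}^B(t+B)\phi(t-\mu_l)\,dt .$$

So the entire function $H(\zeta)=\int_{-B}^B(q(t)-t)\phi(\zeta-t)\,dt$ vanishes at all $2m-1$ points $\mu_l$. Since $q(t)-t$ decreases on each of the $m$ bins, Lemma B.1 forces a sign change inside every bin. Thus $z_j\in(t_{j-1},t_j)$, and we have constructed a support.

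We have $|H|\le2Be^{y^2/2}$. Let $d=\min_l|\zeta-\mu_l|$. The Schwarz lemma on unit discs about the $\mu_l$ gives $|H|\le4B\min(1,d)e^{y^2/2}$. For $\Pi(\zeta)=\prod_l(\zeta-\mu_l)$, separation and (5) give

$$\min(1,d)\,e^U\preceq|\Pi|\preceq e^U .$$

Hence $\log|H/\Pi|-(u-U)\le C\log K$ on $\partial\Omega$. The left side is subharmonic in $\Omega$, so the bound also holds on $I$. There it gives $|H|\preceq e^u=e^{-\Lambda_N}\preceq e^{-\Lambda}$.

On $I$, the point masses in (1) contribute at most $\phi(B-\rho)\le e^{-\Lambda}$, and $Z>1/2$. Proposition 3.1 completes the proof. $\square$

*Proof of Theorem 3.1(ii).* Take $N=2m+5$ and write $\varepsilon=\|\mathcal E\|_R$. By Lemma B.4, we may assume

$$20K\varepsilon<e^{-\Lambda_N}.\tag{6}$$

We will construct a function $g$, supported in $[a,b]$ and with controlled slope, whose Gaussian transform alternates at $2m+1$ points. The difficulty is that $[a,b]$ may be short. In that case we use $F$ itself to confine $g$.

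**Step 1: an auxiliary function.** We find a finite interval $[a',b']\subset[a,b]$ with $I\subset(a'-1,b'+1)$, and an entire function $F_0$, real on $\mathbb R$, such that

$$|F_0|\preceq e^\psi\ \text{on }\mathbb C,\qquad |F_0|<e^{-\Lambda_N}\ \text{on }I,\qquad |F_0|>1\ \text{at }a'-1\text{ and }b'+1.\tag{7}$$

Here

$$\psi(\zeta)=\tfrac12y^2-\tfrac12\operatorname{dist}(x,[a',b'])^2.$$

Note that $|\phi(\zeta-t)|\le e^{\psi(\zeta)}$ for $t\in[a',b']$. Let $B=\rho+\sqrt{2\Lambda_N+4}$.

• **Case 1:** $[-B,B]\subset[a,b]$. Take $[a',b']=[-B,B]$ and $F_0(\zeta)=5\phi(\zeta-B)+5\phi(\zeta+B)$. Then (7) holds, because $5\phi(1)>1$ and $10\phi(B-\rho)\le4e^{-\Lambda_N-2}$.

• **Case 2:** otherwise. Then $\xi<B+|v_c|\preceq1$, so $\nu$ has total variation at most $2+4\xi^2\preceq1$. Take $[a',b']=[a,b]$ and $F_0=20KF$. The first two conditions in (7) follow, using $|F|\le\varepsilon$ on $I$ and (6).

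Since $M$ takes values in $[a,b]$, we have $a\le-\rho+\varepsilon$ and $b\ge\rho-\varepsilon$. Thus $I\subset(a-1,b+1)$ and $b-a\ge1/K$. At $a-1$ and $b+1$, we have $|\mathcal E|\ge1$ and $Z\ge\phi(2)/K>1/(20K)$. This gives the third condition.

**Step 2: a subharmonic weight.** Define

$$W(\zeta)=\frac{y^2}2+\log\max_{|s|\le|y|}\big(|F_0(x+is)|e^{-s^2/2}\big).$$

The function $e^W$ is continuous, and we claim that $W$ is subharmonic. Fix $\zeta_0=x_0+iy_0$, with $y_0\ge0$ by symmetry. The maximum is attained at $s=y_0-\beta$ for some $\beta\in[0,y_0]$. The subharmonic function

$$\log|F_0(\zeta-i\beta)|+\beta y-\beta^2/2$$

equals $W$ at $\zeta_0$. It is at most $W$ nearby, because $|y-\beta|\le|y|$ there. So $W$ satisfies the local sub-mean inequality, proving the claim.

By (7), $e^W\preceq e^\psi$ everywhere and $W<u$ on $I$. Also $W>y^2/2\ge u$ on the lines $x=a'-1$ and $x=b'+1$. Put $\tilde u=\max(u,W)$ between these lines and $\tilde u=W$ elsewhere.

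Then $\tilde u$ equals $W$ near the two lines, so it is subharmonic. It equals $u$ near $I$. Since $u\le\psi+\frac12$ between the lines, $e^{\tilde u}\preceq e^\psi$. Finally, $h=\tilde u-U$ is subharmonic on $\mathbb C$: it is harmonic near $I$ by Lemma B.5(b), and $U$ is harmonic off $I$.

**Step 3: an alternating entire function.** Let $n=2m+1=N-4$, and let $L_1,\dots,L_n$ be the Lagrange basis polynomials for $\mu_1,\dots,\mu_n$. Each omits five of the $N$ factors in (5). Every omitted factor is at least $\eta(1+|\zeta|)/(2+\rho)$, and on $I$ it is at most $2\rho+1$. With the separation of the points, this gives

$$|L_j(\zeta)|\preceq(1+|\zeta|)^{-5}e^{U(\zeta)-U(\mu_j)} .$$

Take $G_j$ from Lemma B.3 for $h$ at $\mu_j$, and set $T=\sum_j(-1)^jL_jG_j$. Then $T(\mu_j)=(-1)^j$. Since $e^{U-\psi}\preceq e^{-h}$ and $h(\mu_j)+U(\mu_j)=-\Lambda_N$,

$$\int_{\mathbb C}|T|^2e^{-2\psi}(1+|\zeta|)^6\,dx\,dy\preceq e^{2\Lambda_N}.$$

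The gradient of $\psi$ is 1-Lipschitz. So on any unit disc, $\psi$ is within $\frac12$ of $\operatorname{Re}\ell$ for a complex affine function $\ell$. The sub-mean inequality for $|Te^{-\ell}|^2$ yields

$$|T(\zeta)|\le A(1+|\zeta|)^{-3}e^{\psi(\zeta)},\qquad A\preceq e^{\Lambda_N}.\tag{8}$$

Replacing $T$ by $\frac12\big(T(\zeta)+\overline{T(\bar\zeta)}\big)$, we may assume that $T$ is real on $\mathbb R$.

**Step 4: inversion.** Following the classical inversion formula for the Gaussian transform (Hirschman & Widder, 1955), define

$$g(t)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}T(x+iy)\,e^{(x+iy-t)^2/2}\,dy .$$

This function is real. By (8), the integrand has modulus at most

$$A(1+|y|)^{-3}\exp\big(\tfrac12(x-t)^2-\tfrac12\operatorname{dist}(x,[a',b'])^2\big).$$

Cauchy's theorem shows that $g$ does not depend on $x$. Letting $x\to\pm\infty$ shows that $g=0$ outside $[a',b']$. Differentiating under the integral and then taking $x=t$ gives

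$$|g'(t)|\le\frac A{\sqrt{2\pi}}\int_{\mathbb R}\frac{|y|\,dy}{(1+|y|)^3}<A.$$

Moreover,

$$g(t)\phi(x-t)=\frac1{2\pi}\int_{\mathbb R}T(x+iy)e^{-y^2/2}e^{iy(x-t)}\,dy .$$

The left side is integrable in $t$, so Fourier inversion at $y=0$ gives $\phi*g=T$ on $\mathbb R$.

**Step 5: counting zeros.** The measure $\tilde\nu=\nu-A^{-1}g(t)\,dt$ is supported in $[a,b]$. On the $j$-th bin, its density $z_j-t-g(t)/A$ is strictly decreasing. Its point masses, if present, are positive at $a$ and negative at $b$. Hence $\tilde\nu$ is nonzero, and $\mathbb R$ splits into at most $2m$ intervals on which it has one sign.

By Lemma B.1, $\phi*\tilde\nu=F-T/A$ has at most $2m-1$ real zeros. If $\varepsilon<1/A$, this function would alternate in sign at $\mu_1,\dots,\mu_{2m+1}$ and have at least $2m$ zeros. Therefore $\varepsilon\ge1/A\ge K^{-C}e^{-\Lambda}$. $\square$

## B.3 Proof of Theorem 3.2

**(i)** Let $\operatorname{saw}$ be the $w$-periodic function equal to $w/2-t$ on $[0,w)$. Its primitive $\Gamma(t)=\int_0^t\operatorname{saw}$ takes values in $[0,w^2/8]$. On $[-\xi,\xi]$ we have $q(t)-t=\operatorname{saw}(t-\xi)$. Extending periodically in (1), subtracting the two tails and integrating them by parts gives

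$$F(\mu)=P(\mu)-D(\xi-\mu)+D(\xi+\mu),\tag{9}$$

where

$$P(\mu)=\frac w\pi\sum_{l\ge1}\frac{e^{-2\pi^2l^2/w^2}}l\sin\frac{2\pi l(\mu-\xi)}w,\qquad D(x)=\phi(x)+\int_0^\infty\Gamma(t)(x+t)\phi(x+t)\,dt .$$

For $x\ge0$, we have $0<D(x)\le(1+w^2/8)\phi(x)$. For $x\ge1$, $D-\phi$ is nonincreasing. Put $d_0=\sqrt{2m\lambda_{\rm eq}(\kappa)}$, which satisfies $d_0(d_0+\rho)=\pi m$.

For the upper bound on $E_{\rm eq}$, take $\xi=\rho+d_0$. Then $w=2\xi/m=2\pi/d_0\preceq1$, and $Z>0.4$ on $I$. So (9) gives $\|\mathcal E\|_R\preceq e^{-d_0^2/2}$.

For the lower bound, let $\xi$ be arbitrary. We may assume $\varepsilon=\|\mathcal E\|_R\le\frac12$, and hence $\xi\ge\rho-\frac12$ and $w\ge1/m$. We also have $w<8$. Indeed, suppose $w\ge8$, so that $\xi\ge8$.

- If $m$ is even, then $M(1)\ge4\int_0^8[\phi(t-1)-\phi(t+1)]\,dt>2$.
- If $m$ is odd, then $M(1)\le\frac2{Z(1)}\int_4^\infty t\,\phi(t-1)\,dt<0.1$.

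Both contradict $\varepsilon\le\frac12$.

Let $\rho'=\min(\rho,\xi-1)>w/2$ and $d=\xi-\rho'\ge1$. Periodicity of $P$ and monotonicity of $D-\phi$ give

$$2\varepsilon\ge F(\rho'-w)-F(\rho')\ge\phi(d)-\phi(d+w)\ge(1-e^{-w})\phi(d).$$

So $e^{-d^2/2}\preceq\varepsilon$. By (9), $|P|\preceq\varepsilon$ on $[-\rho',\rho']$, which contains a full period. The first Fourier coefficient then gives $e^{-(2\pi/w)^2/2}\preceq\varepsilon$.

Either $2\pi/w\le d_0$, or $\xi<\rho+d_0$ and therefore $d\le\max(1,d_0)$. In both cases $e^{-d_0^2/2}\preceq\varepsilon$.

**(ii)** The elementary inequality $t^{-2}-\sinh^{-2}t\le\min(\frac13,t^{-2})$ gives

$$\frac{\pi^2}{8\tau^2}-S(\tau)\le\frac1\tau\int_0^\infty\min(\tfrac13,t^{-2})\,dt=\frac2{\sqrt3\,\tau}<\frac\pi{2\tau}.$$

Hence, for $0<\tau<\pi/4$,

$$\lambda(\kappa)>2\tau-\frac{2\kappa\tau^2}{\pi^2-4\pi\tau}.$$

At $\tau=\frac\pi4\big(1-\sqrt{\kappa/(\kappa+4\pi)}\big)$, the right side equals $\lambda_{\rm eq}(\kappa)$.

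**(iii)** Uniformly in $\tau>0$, we have $1/(4S(\tau))=e^{2\tau}/16+O(1)$. Maximizing gives the expansion as $\kappa\to0$. Also $1/(4S(\tau))\ge2\tau^2/\pi^2$, with asymptotic equality as $\tau\to0$. The inequality gives $\lambda(\kappa)\le\pi^2/(2\kappa)$, and the choice $\tau=\pi^2/(2\kappa)$ matches this as $\kappa\to\infty$. The statements about $\lambda_{\rm eq}$ follow from its formula. $\square$

## B.4 Proof of Theorem 3.3

Put $n=m-1$. By symmetry $M$ is odd, and (3) gives

$$M'(\mu)=e^{-\mu^2/2}\sum_j\alpha_je^{\mu x_j}=e^{-\mu^2/2}\sum_{l\ge0}\beta_l\frac{(\mu^2/2)^l}{l!},\qquad \beta_l=\frac{\sum_j\alpha_jx_j^{2l}}{(2l-1)!!}.$$

Gauss quadrature is exact through degree $2n-1$. It never overestimates the integral of a polynomial whose $2n$-th derivative is nonnegative. Thus $\beta_l=1$ for $l<n$, and $0\le\beta_l\le1$ for all $l$. It follows that $M'>0$ and

$$0\le1-M'(\mu)\le e^{-\mu^2/2}\sum_{l\ge n}\frac{(\mu^2/2)^l}{l!}\le\frac{(\mu^2/2)^n}{n!}.$$

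Integration gives the stated error bound. In particular, $\mathcal E=\phi*\nu$ vanishes to order at least $2m-1$ at $0$. By Lemma B.1, $q(t)-t$ changes sign inside every bin, so each atom lies inside its bin.

By repeated use of Rolle's theorem, the exponential polynomial

$$e^{\mu^2/2}M''(\mu)=\sum_j\alpha_j(x_j-\mu)e^{\mu x_j}$$

has at most $2n-1$ real zeros, counted with multiplicity. The origin accounts for all of them, since $1-M'=O(\mu^{2n})$. As $M'\le M'(0)$, the function $M'$ is strictly decreasing on $(0,\infty)$.

At a general bandwidth, with $M$ still denoting the map for $\sigma=1$,

$$|\mathcal E(\mu)|=\int_0^{|\mu|}\big(1-M'(t/\sigma)\big)\,dt .$$

For $\mu\ne0$, this is strictly decreasing in $\sigma$. $\square$
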